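\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dbar}{\bar\partial}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\Dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bG}{\bm{G}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
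\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The copy complexity of bounded polynomials of a quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of copies of an unknown $d$-dimensional state $\rho$ needed to estimate $f(\rho)$ to within $\pm\eps$, where $f$ is a known degree-$k$ polynomial bounded by $1$ on all states. No symmetry of $f$ is assumed. For fixed $k$ and $\eps\le c/k^3$, we show that the worst case over $f$ is $\Theta(1/\eps^2+d^{1-1/k}/\eps^{2/k})$. The lower bound holds for pure states and arbitrary entangled measurements. For $k\ge C\log^4 d$ and $\eps\le 1/2$, the worst case is $k^2/\eps^2+\min\{k^4d,\,k^2d^2\}$, up to factors polylogarithmic in $d$. Here $c$ and $C$ are universal constants. Both upper bounds come from applying Chebyshev's inequality to an averaged unbiased observable, the method that B\u{a}descu, O'Donnell and Wright used for state certification. In these regimes, therefore, no algorithm improves on that method in the worst case by more than the stated factors.
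\end{abstract}

\section{Introduction}

Many algorithms for testing an unknown quantum state $\rho\in\C^{d\times d}$ work by estimating a polynomial in its entries. The state certification algorithms of B\u{a}descu, O'Donnell and Wright~\cite{BOW17} are a model for this. One writes the quantity of interest as $f(\rho)=\tr(A\rho^{\otimes k})$, averages the observable $A$ over all choices of $k$ of the $n$ available copies, bounds the variance, and applies Chebyshev's inequality. Borrowing their term, we call the averaged observable the \emph{efficient estimator} for $f$.

For the squared Hilbert--Schmidt distance, this method uses a number of copies independent of~$d$. Classically there is a general reason for such behavior. If a polynomial of fixed degree is bounded on all probability distributions, then polarization shows that its symmetric coefficient tensor has bounded entries. So $O(1/\eps^2)$ samples estimate it to $\pm\eps$, whatever the size of the domain.

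This reasoning fails for quantum states. A bound on $f$ controls $A$ only on product states, and $A$ may be much larger on entangled ones. For example, $\tr(\rho\rho^{\mathsf T})$ always lies in $[0,1]$, but its observable has norm $d$, and estimating it takes $\Omega(\sqrt d)$ copies~\cite{HBK25}.

There are then two things to find out. How many copies can a bounded polynomial of degree $k$ require? And can the worst case be improved by giving up the efficient estimator, perhaps by accepting some bias or by choosing the measurements adaptively?

\subsection{Our results}

Call a real polynomial $f$ in the entries of $\rho$ \emph{bounded} if $|f(\rho)|\le 1$ for every $d$-dimensional state. An algorithm knows $f$, may perform any measurement on $\rho^{\otimes n}$, and must succeed with probability at least $2/3$. Throughout, $d\ge2$, and $c,C>0$ denote universal constants whose values may change between occurrences. For constant degree we answer both questions up to a constant factor:

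\begin{theorem}\label{thm:fixed}
Fix $k\ge1$ and let $0<\eps\le c/k^3$. In the worst case over bounded polynomials $f$ of degree at most $k$, the number of copies needed to estimate $f(\rho)$ to $\pm\eps$ is
\[
  \Theta\left(\frac1{\eps^2}+\frac{d^{1-1/k}}{\eps^{2/k}}\right),
\]
with implied constants depending only on $k$. The efficient estimator attains this bound. The lower bound holds even if $\rho$ is promised to be pure.
\end{theorem}

Thus at small constant accuracy, cubics can require $d^{2/3}$ copies, quartics $d^{3/4}$, and so on. No fixed degree requires as many as $d$, although $\rho$ has about $d^2$ parameters. Once $\eps\le1/\sqrt d$, the dimension disappears from the bound.

Theorem~\ref{thm:fixed} is a special case of the next result, which also tracks the degree and the rank. Taking $r=d$ means that there is no promise on $\rho$.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $1\le r\le d$ and $0<\eps\le1$. Write
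\[
  M=d\cdot\min\{r,k^2\},\qquad
  n^*=k^2\left(\frac1{\eps^2}+\frac{M^{1-1/k}}{\eps^{2/k}}\right),\qquad
  L=\min\{k,\lceil\log_2d\rceil\}.
\]
Suppose $\rho$ is promised to have rank at most $r$.
\begin{enumerate}
\item[(i)] For every bounded $f$ of degree at most $k$, the efficient estimator on $n\ge Cn^*$ copies estimates $f(\rho)$ to $\pm\eps$.
\item[(ii)] If $\eps\le c/L^3$, there is a bounded $f$ of degree at most $k$ such that distinguishing $f(\rho)>\eps$ from $f(\rho)<-\eps$ requires at least $cn^*/L^8$ copies.
\end{enumerate}
\end{theorem}

When the degree is large, the formula simplifies and the restriction on $\eps$ can be relaxed:

\begin{corollary}\label{cor:large}
Let $k\ge C\lceil\log_2 d\rceil^4$ and $0<\eps\le1/2$. For states of rank at most $r$, the worst-case number of copies needed to estimate a bounded polynomial of degree at most $k$ to $\pm\eps$ is
\[
  k^2/\eps^2+k^2d\cdot\min\{r,k^2\},
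\]
up to factors polylogarithmic in $d$.
\end{corollary}

So the cost grows with the rank until the rank reaches $k^2$, and then stops growing. In particular, a bounded polynomial of degree about $d^{1/4}$ can already require $\widetilde\Omega(d^2)$ copies at constant accuracy.

Our lower bounds concern the worst case over $f$, and the hard polynomials are obtained by the probabilistic method. We do not claim that the efficient estimator is optimal for each individual~$f$.

The main new tool is a moment-matching bound for coherent states, Proposition~\ref{prop:matching}. Classical moment matching compares two priors whose moments agree up to some total degree. Our parameter is a complex vector $z$, and we match every moment of degree less than $j$ in $z$ and degree less than $j$ in $\bar z$ \emph{separately}. This suits quantum measurements because a Taylor coefficient of bidegree $(p,q)$ of an acceptance probability is controlled through $\max\{p,q\}$, not $p+q$. It is also easy to arrange: if a prior is invariant under the $j$th roots of unity, then changing its phase preserves all these moments. A change of phase can nevertheless reverse the sign of a polynomial of degree~$j$.

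\subsection{Outline of the remainder of the paper}

Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:prelim} collects facts about Gaussians and coherent states. Section~\ref{sec:upper} bounds the variance of the efficient estimator and proves Theorem~\ref{thm:main}(i). Section~\ref{sec:coherent} proves a lower bound for coherent states. Section~\ref{sec:lower} transfers it to density matrices and completes the proofs of the results above.

\section{Prior work on estimating polynomials}\label{sec:prior}

\subsection{Prior quantum estimators and lower bounds}

\paragraph{Unbiased estimation.}
Averages of a $k$-copy observable were studied as \emph{quantum U-statistics} by Gu\c{t}\u{a} and Butucea~\cite{GB10}. The work~\cite{BOW17} identified minimum-variance unbiased estimators for unitarily invariant statistics, and gave non-asymptotic variance bounds for the squared Hilbert--Schmidt distance and the Bures $\chi^2$-divergence. Dasgupta, Warsi and Chatterjee~\cite{DWC26} treat general polynomials. They show that the U-statistic is the unique permutation-invariant unbiased observable, and that it attains the Cram\'er--Rao bound as $n\to\infty$ with $f$ fixed. That limit concerns the $1/n$ term of the variance, which accounts for the first summand of $n^*$. The dependence on $d$ comes from the higher-order terms. U-statistics of approximating polynomials also appear in recent algorithms for entropy and trace distance~\cite{CGW26a,CGW26b}.

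\paragraph{Lower bounds.}
The closest earlier result is the $\Omega(\sqrt d)$ bound for testing whether a pure state has real amplitudes; see Haug, Bharti and Koh~\cite{HBK25} and the account in~\cite{TWZ25}. It gives the lower bound of Theorem~\ref{thm:fixed} for $k=2$ and constant $\eps$. We know of no earlier lower bound exceeding $\sqrt d$ for a bounded polynomial of constant degree, at constant accuracy and with unrestricted measurements. Dimension-dependent bounds for moments such as $\tr(\rho^k)$ are known when too few copies may be measured jointly~\cite{YLD25}, but they disappear in our model.

Moment matching has recently given nearly quadratic lower bounds for spectrum estimation and related tasks, in works of Fanizza, O'Donnell and Wadhwa~\cite{FOW26}, Lee and Jo~\cite{LJ26}, and Wang~\cite{Wan26}. Those arguments separate two ensembles by their spectra. Our two ensembles are conjugate under a fixed unitary, so their spectra are identically distributed.

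\subsection{Prior classical results}

U-statistics and their variance formula are due to Hoeffding~\cite{Hoe48}. Lower bounds by moment matching in Gaussian models appear in~\cite{LNS99,CL11}. The interplay between smoothness and dimension in estimating functionals of a Gaussian mean is studied in~\cite{KZ21}.

The exponent $1-1/k$ also occurs in query complexity. A quantum algorithm making $t$ queries to $N$ bits accepts with a probability that is a bounded polynomial of degree $2t$. For fixed $t$, about $N^{1-1/(2t)}$ classical queries are needed to estimate that probability in the worst case~\cite{AA15,BGGS21,BS21,SSW21}. Our proofs do not use these results.

Several of our ingredients are adapted from familiar arguments. Lemma~\ref{lem:growth} is an inequality of Bernstein--Walsh type. Iterating a functional inequality on higher derivatives is common in concentration of measure~\cite{AW15}. Lemma~\ref{lem:flat} is a Kahane--Salem--Zygmund argument~\cite{Kah85}. The Chebyshev polynomials in Lemma~\ref{lem:embed} are used as in amplitude amplification and singular value transformation~\cite{GSLW19}.

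\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomials and norms}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor; for matrices this is the Hilbert--Schmidt norm. The trace and operator norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\Dtr(\rho,\rho')=\frac12\|\rho-\rho'\|_1$.

Since $\tr\rho=1$, a real polynomial of degree at most $k$ in the real and imaginary parts of the entries of $\rho$ can be made homogeneous. On states it then agrees with
\[
  F(X)=\tr(AX^{\otimes k}),\qquad X\in\C^{d\times d},
\]
for a Hermitian $A$ commuting with permutations of the $k$ tensor factors. If $f$ is bounded, homogeneity gives
\begin{equation}\label{eq:bounded}
  |F(XX^\dagger)|\le|X|^{2k}\qquad\text{for every matrix $X$ with $d$ rows.}
\end{equation}

\subsection{Complex Gaussians}

For a smooth function $u$ on $\C^D\cong\R^{2D}$, we write $\nabla u$ for its real gradient. We write $\partial^p\dbar^qu$ for the tensor of Wirtinger derivatives, $p$ in the variables $z_i$ and $q$ in the variables $\bar z_i$, indexed by $[D]^p\times[D]^q$. One has $|\nabla u|^2=2(|\partial u|^2+|\dbar u|^2)$.

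\begin{definition}
Let $\gamma_D$ be the law of a vector $\bG\in\C^D$ with independent, centered, circularly symmetric Gaussian coordinates satisfying $\E|\bG_i|^2=1/D$.
\end{definition}

We use the standard identities $\E|\bG|^{2j}=\prod_{i=0}^{j-1}(1+i/D)$ and $\E|\langle S,\bG^{\otimes q}\rangle|^2=q!\,|S|^2/D^q$, where $S$ is a symmetric tensor. The first gives
\begin{equation}\label{eq:radius}
  \E(|\bG|-1)^2\le\E(|\bG|^2-1)^2=1/D.
\end{equation}

\begin{fact}[Gaussian Poincar\'e inequality]\label{fact:poincare}
If $\bG\sim\gamma_D$ and $u$ is locally Lipschitz of polynomial growth, then
\[
  \E|u(\bG)-\E u(\bG)|^2\le\frac1{2D}\E|\nabla u(\bG)|^2
  =\frac1D\E\bigl[|\partial u(\bG)|^2+|\dbar u(\bG)|^2\bigr].
\]
By summing over coordinates, this also holds for tensor-valued $u$.
\end{fact}

\subsection{Coherent states}

\begin{definition}
The \emph{coherent vector} of $w\in\C^D$ is the unit vector
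\[
  \ket{e_w}=e^{-|w|^2/2}\bigoplus_{m\ge0}\frac{w^{\otimes m}}{\sqrt{m!}}
\]
in the Fock space $\bigoplus_m\mathrm{Sym}^m(\C^D)$. We write $\Coh(w)=\ket{e_w}\bra{e_w}$.
\end{definition}

We need two standard properties. For each $z$, there is a \emph{displacement} unitary taking $\Coh(w)$ to $\Coh(z+w)$ for all $w$. Also, the Fock space of an orthogonal direct sum is the tensor product of the Fock spaces, with $\ket{e_{v\oplus w}}=\ket{e_v}\otimes\ket{e_w}$.

\begin{lemma}\label{lem:simulate}
Let $\Gamma$ be a known unit vector, and let $w$ be an unknown vector in a known subspace orthogonal to $\Gamma$. From $\Coh(\sqrt{200n}\,w)$ one can produce, with probability at least $.99$, exactly $n$ copies of the pure state $(\Gamma+w)/|\Gamma+w|$.
\end{lemma}

\begin{proof}
Append $\Coh(\sqrt{200n}\,\Gamma)$ to obtain $\Coh(\sqrt{200n}\,(\Gamma+w))$, and measure the index $m$ of the direct sum. This leaves $m$ copies of the desired state, where $m$ is Poisson with mean at least $200n$. By Chebyshev's inequality, $m\ge n$ with probability at least $.99$.
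\end{proof}

\section{Efficient estimation of bounded polynomials}\label{sec:upper}

In this section, fix a bounded $f$ of degree at most $k$, with $A$ and $F$ as above. Fix also a state $\rho$ of rank at most $r$.

\subsection{The averaged observable}

\begin{definition}
For $n\ge k$, the \emph{efficient estimator} is $\cO_f=\binom nk^{-1}\sum_{|S|=k}A^{(S)}$, where $A^{(S)}$ applies $A$ to the copies indexed by $S\subseteq[n]$.
\end{definition}

Measuring $\cO_f$ on $\rho^{\otimes n}$ gives a random variable with mean $f(\rho)$. To describe its variance, let
\[
  A_j=\tr_{j+1,\dots,k}\bigl(A\,(I^{\otimes j}\otimes\rho^{\otimes(k-j)})\bigr),\qquad B_j=\binom kjA_j.
\]
These operators are Hermitian and permutation-invariant, and $F(\rho+W)=\sum_{j=0}^k\tr(B_jW^{\otimes j})$. The following is the usual U-statistic calculation.

\begin{proposition}\label{prop:var}
$\displaystyle\Var[\cO_f]\le\sum_{j=1}^k\binom nj^{-1}\tr(\rho^{\otimes j}B_j^2)$.
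\end{proposition}

\begin{proof}
If $|S\cap S'|=j$, tracing out the copies outside $S\cap S'$ gives $\tr(\rho^{\otimes n}A^{(S)}A^{(S')})=\tr(\rho^{\otimes j}A_j^2)\ge0$. For independent uniform $S$ and $S'$, a union bound over the $j$-subsets of $S$ shows that $|S\cap S'|=j$ has probability at most $\binom kj^2/\binom nj$. The case $j=0$ contributes at most $f(\rho)^2$ to the second moment, and this is removed on subtracting the squared mean.
\end{proof}

\subsection{Growth away from the state space}

We will bound the $B_j$ using Cauchy's estimates. This requires controlling $F$ at non-Hermitian matrices near $\rho$.

\begin{lemma}\label{lem:growth}
For all $Z,W\in\C^{d\times d}$,
\[
  |F(\rho+Z\sqrt\rho+W)|\le\exp\bigl(2k|Z|+4k\sqrt{\|W\|_1}\bigr).
\]
\end{lemma}

\begin{proof}
We first show that for matrices $P,Q$ of the same shape, with $d$ rows,
\begin{equation}\label{eq:PQ}
  \bigl|F\bigl((P+Q)(P-Q)^\dagger\bigr)\bigr|\le(|P|+|Q|)^{2k}.
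\end{equation}
Let $R=-iQ$ and $g(t)=F((P+tR)(P^\dagger+tR^\dagger))$. This is a polynomial in $t$ of degree at most $2k$, and the left side of~\eqref{eq:PQ} is $|g(i)|$. By continuity we may assume that $P$ and $R$ are linearly independent over $\R$. For real $t$ we can then write $|P+tR|=|Q|\cdot|t-\zeta|$, where $\im\zeta<0$ and $|\zeta|=|P|/|Q|$.

The rational function $g(t)/(|Q|(t-\zeta))^{2k}$ has no pole in the closed upper half-plane or at infinity. By~\eqref{eq:bounded}, its modulus is at most $1$ on $\R$. The maximum principle gives $|g(i)|\le(|Q|\,|i-\zeta|)^{2k}$, which implies~\eqref{eq:PQ}.

Now use a singular value decomposition to write $W=VU^\dagger$ with $|V|=|U|=\sqrt{\|W\|_1}$. Form the $d\times2d$ matrices
\[
  X_0=[\,\sqrt\rho,\ 0\,],\qquad X_1=[\,Z,\ V\,],\qquad X_2=[\,0,\ U\,].
\]
Then $(X_0+X_1)(X_0+X_2)^\dagger=\rho+Z\sqrt\rho+W$. Apply~\eqref{eq:PQ} with $P=X_0+\frac12(X_1+X_2)$ and $Q=\frac12(X_1-X_2)$, noting that
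\[
  |P|+|Q|\le1+|X_1|+|X_2|\le1+|Z|+2\sqrt{\|W\|_1}.\qedhere
\]
\end{proof}

\subsection{Analyzing the variance}

\begin{proposition}\label{prop:terms}
For $1\le j\le k$ we have $\tr(\rho^{\otimes j}B_j^2)\le e^{8j}k^{2j}M^{j-1}/(j!)^2$.
\end{proposition}

\begin{proof}
Let $\beta(W_1,\dots,W_j)=j!\,\tr(B_j\,W_1\otimes\dots\otimes W_j)$. This is the coefficient of $t_1\cdots t_j$ in $F(\rho+\sum_it_iW_i)$. Suppose that $|Z_i|\le1$ and $\|W_i\|_1\le1$ for all $i$. Lemma~\ref{lem:growth} and Cauchy's estimate on the torus $|t_i|=1/k$ give
\begin{equation}\label{eq:bernstein}
  |\beta(Z_1\sqrt\rho,\dots,Z_j\sqrt\rho)|\le e^{2j}k^j.
\end{equation}
Using instead $|t_1|=1/k$ and $|t_2|=\dots=|t_j|=1/k^2$, we get
\begin{equation}\label{eq:markov}
  |\beta(Z_1\sqrt\rho,W_2,\dots,W_j)|\le e^{2+4\sqrt{j-1}}\,k^{2j-1}\le e^{4j}k^{2j-1}.
\end{equation}

In a basis where $\rho=\diag(\lambda_1,\dots,\lambda_d)$,
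\[
  (j!)^2\tr(\rho^{\otimes j}B_j^2)
  =\sum_{a,b\in[d]^j}\lambda_{a_1}\cdots\lambda_{a_j}
   \bigl|\beta(\ket{b_1}\bra{a_1},\dots,\ket{b_j}\bra{a_j})\bigr|^2.
\]
Fix $a_i,b_i$ for $i\ge2$. Since $\ket b\bra a\sqrt\rho=\sqrt{\lambda_a}\ket b\bra a$, the sum over $a_1,b_1$ equals $\lambda_{a_2}\cdots\lambda_{a_j}$ times the squared norm of the linear functional
\[
  Z\longmapsto\beta(Z\sqrt\rho,\ket{b_2}\bra{a_2},\dots,\ket{b_j}\bra{a_j}).
\]
In particular, this first sum costs no factor of the dimension. We bound it in two ways.

By~\eqref{eq:bernstein}, it is at most $e^{4j}k^{2j}$. It is nonzero for at most $(rd)^{j-1}$ choices of the fixed indices, so the total is at most $e^{4j}k^{2j}(rd)^{j-1}$.

By~\eqref{eq:markov}, it is at most $\lambda_{a_2}\cdots\lambda_{a_j}e^{8j}k^{4j-2}$. The eigenvalues sum to $1$, so the total is at most $e^{8j}k^{2j}(k^2d)^{j-1}$. Taking the better bound proves the proposition.
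\end{proof}

\subsection{Consequences for estimation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We have $j!\binom nj\ge(j/e)^j(n/j)^j=(n/e)^j$. So Propositions~\ref{prop:var} and~\ref{prop:terms} give
\[
  \Var[\cO_f]\le\sum_{j=1}^k\left(\frac{e^9k^2}n\right)^jM^{j-1}.
\]
The quantity $M^{1-1/j}\eps^{-2/j}=M(M\eps^2)^{-1/j}$ is monotone in $j$. It is therefore at most $n^*/k^2$ for all $1\le j\le k$. If $n\ge4e^9n^*$, the $j$th summand above is at most $4^{-j}\eps^2$. The variance is then at most $\eps^2/3$, and Chebyshev's inequality finishes the proof.
\end{proof}

\section{A lower bound for coherent states}\label{sec:coherent}

In this section we prove the following.

\begin{theorem}\label{thm:coherent}
There are universal constants $0<c_0\le1/2$ and $C_0\ge1$ with this property. Suppose $j\ge2$ and $C_0j/\sqrt D\le\eps\le c_0/j^3$. Then there are a homogeneous holomorphic polynomial $T$ of degree $j$ on $\C^D$, with $|T|\le1$ on the unit ball, and random vectors $\bx_+,\bx_-\in\C^D$ such that:
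\begin{enumerate}
\item[(a)] For each sign, with probability at least $.99$,
\[
  \bigl||\bx_\pm|-1\bigr|\le\frac1{25j}\qquad\text{and}\qquad\pm\re T(\bx_\pm/|\bx_\pm|)\ge6\eps.
\]
\item[(b)] If $0<\mu\le c\,j^{-4}D^{1-1/j}\eps^{-2/j}$, then
\[
  \Dtr\bigl(\E\Coh(\sqrt\mu\,\bx_+),\ \E\Coh(\sqrt\mu\,\bx_-)\bigr)\le.01.
\]
\end{enumerate}
\end{theorem}

\subsection{Matching moments by bidegree}

We begin by bounding the derivatives of an arbitrary acceptance probability, after a little smoothing.

\begin{lemma}\label{lem:derivs}
Let $0\preceq O\preceq I$ act on the Fock space, let $\mu,\nu>0$, and let $\bG\sim\gamma_D$. Define
\[
  g(z)=\E\tr\bigl(O\,\Coh(\sqrt\mu\,(z+\nu\bG))\bigr).
\]
Then for all $z$ and all $p,q\ge0$,
\[
  |\partial^p\dbar^qg(z)|^2=|\partial^q\dbar^pg(z)|^2\le p!\,q!\,\mu^p(D/\nu^2)^q.
\]
\end{lemma}

\begin{proof}
The equality holds because $g$ is real. Let $g_0(z)=\tr(O\,\Coh(\sqrt\mu\,z))$. For fixed $z$, conjugating $O$ by a displacement gives an operator $O'$ of norm at most $1$ with
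\[
  g_0(z+w)=e^{-\mu|w|^2}\sum_{m,m'\ge0}\frac{\mu^{(m+m')/2}}{\sqrt{m!\,m'!}}
  \bra{w^{\otimes m'}}O'\ket{w^{\otimes m}}.
\]
In particular, $g_0$ is smooth and each of its derivatives is bounded uniformly in $z$. The term of degree $p$ in $w$ and degree $0$ in $\bar w$ is $\mu^{p/2}\bra{e_0}O'\ket{w^{\otimes p}}/\sqrt{p!}$. Since $O'\ket{e_0}$ has norm at most $1$,
\begin{equation}\label{eq:holo}
  |\partial^pg_0(z)|^2\le p!\,\mu^p.
\end{equation}

We put the other $q$ derivatives on the Gaussian density. For a bounded scalar function $u$, differentiating the density gives
\[
  \dbar^q\E u(z+\nu\bG)=(D/\nu)^q\,\E[u(z+\nu\bG)\,\bG^{\otimes q}].
\]
Pairing this symmetric tensor with an arbitrary symmetric unit tensor and applying Cauchy--Schwarz yields
\[
  |\dbar^q\E u(z+\nu\bG)|^2\le q!\,(D/\nu^2)^q\,\E|u(z+\nu\bG)|^2.
\]
Apply this to each coordinate of $\partial^pg_0$, sum over the coordinates, and use~\eqref{eq:holo}.
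\end{proof}

\begin{definition}
Let $\mathcal P_j$ be the space of polynomials in $(z,\bar z)$ having degree less than $j$ in $z$ and degree less than $j$ in $\bar z$.
\end{definition}

\begin{proposition}\label{prop:matching}
Let $j\ge2$, $\mu>0$ and $0<\nu\le1$. Let $\Psi_\theta(s)\in\C^D$ be smooth in $(\theta,s)\in[0,\pi]\times\C^D$ and $2$-Lipschitz in $s$, with $|\frac{d}{d\theta}\Psi_\theta(s)|\le v$ everywhere. For independent $\bs,\bG\sim\gamma_D$, put
\[
  \bz_\theta=\Psi_\theta(\bs),\qquad\tau_\theta=\E\Coh\bigl(\sqrt\mu\,(\bz_\theta+\nu\bG)\bigr).
\]
Assume that $\E P(\bz_\theta)$ is independent of $\theta$ for every $P\in\mathcal P_j$. Then
\[
  \Dtr(\tau_0,\tau_\pi)\le3v\sqrt D\,\Lambda^{j/2},\qquad\text{where }\Lambda=\frac{64j^2\mu}{\nu^2D}.
\]
\end{proposition}

\begin{proof}
Fix $0\preceq O\preceq I$ and let $g$ be as in Lemma~\ref{lem:derivs}, so that $\tr(O\tau_\theta)=\E g(\bz_\theta)$. We bound the derivative of this quantity at an arbitrary $\theta_0$. Write $\bz=\bz_{\theta_0}$.

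There is a $P\in\mathcal P_j$ such that $R=g-P$ satisfies
\begin{equation}\label{eq:centered}
  \E\,\partial^p\dbar^qR(\bz)=0\qquad\text{for all }p,q<j.
\end{equation}
Indeed, for multi-indices $\alpha,\beta$, the derivative $\partial^\alpha\dbar^\beta$ sends $z^\alpha\bar z^\beta$ to a nonzero constant. It kills every other monomial of the same or lower total degree. So we can solve for the coefficients of $P$ in decreasing order of total degree. The conditions~\eqref{eq:centered} are preserved by complex conjugation, so we may take $P$ real.

Let $a_{p,q}=\E|\partial^p\dbar^qR(\bz)|^2$. Apply Fact~\ref{fact:poincare} to $(\partial^p\dbar^qR)\circ\Psi_{\theta_0}$. By~\eqref{eq:centered} and the Lipschitz assumption,
\[
  a_{p,q}\le\frac4D\,(a_{p+1,q}+a_{p,q+1})\qquad\text{for }p,q<j.
\]
Thus $b_{p,q}=(8/D)^{p+q}a_{p,q}$ satisfies $b_{p,q}\le\max\{b_{p+1,q},b_{p,q+1}\}$ in this range. Starting from $(1,0)$, iterate this inequality until one index reaches $j$. At that point the other index is some $q<j$, and the corresponding derivative of $P$ vanishes. Lemma~\ref{lem:derivs} therefore gives
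\[
  b_{1,0}\le\max_{q<j}\ (8/D)^{j+q}\,j!\,q!\,\mu^j(D/\nu^2)^q\le\Lambda^j.
\]
As $R$ is real, $\E|\nabla R(\bz)|^2=4a_{1,0}\le(D/2)\Lambda^j$.

Now hold $P$ fixed and vary $\theta$. By assumption $\E P(\bz_\theta)$ does not change. So at $\theta=\theta_0$,
\[
  \left|\frac d{d\theta}\E g(\bz_\theta)\right|
  =\left|\frac d{d\theta}\E R(\bz_\theta)\right|
  \le v\,\E|\nabla R(\bz)|\le v\sqrt{D/2}\,\Lambda^{j/2}.
\]
Differentiating under the expectation is valid because $\nabla R$ has polynomial growth. Integrate over $[0,\pi]$ and maximize over $O$.
\end{proof}

\subsection{A flat polynomial}

Let $T$ be a homogeneous holomorphic polynomial of degree $j$ with $|T|\le1$ on the unit ball. Then $|T|\le e$ on the ball of radius $1+1/j$, so Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
  |\partial T(z)|\le ej\quad\text{and}\quad\|\partial^2T(z)\|_\infty\le4ej^2\qquad\text{for }|z|\le1.
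\end{equation}
We want such a $T$ whose typical value is not too small.

\begin{lemma}\label{lem:flat}
There is a universal $\kappa>0$ such that, for all $j,D\ge1$, some $T$ as above satisfies $\E|T(\bu)|^2\ge2\kappa/(jD)$, where $\bu$ is uniform on the unit sphere of $\C^D$.
\end{lemma}

\begin{proof}
Let $\bm T(z)=\sum_{I\in[D]^j}\bm g_Iz_{I_1}\cdots z_{I_j}$, where the $\bm g_I$ are independent standard complex Gaussians. For each unit vector $u$, the variable $|\bm T(u)|^2$ is exponential with mean $1$.

Let $\mathcal N$ be a $1/(2ej)$-net of the unit sphere, of size at most $(1+4ej)^{2D}$. By~\eqref{eq:cauchy}, the supremum of $|\bm T|$ on the ball is at most twice its maximum on $\mathcal N$. Hence
\[
  \E\sup_{|z|\le1}|\bm T(z)|^2\le4(1+\ln|\mathcal N|)\le CjD=CjD\cdot\E_{\bm T}\E_{\bu}|\bm T(\bu)|^2.
\]
So some nonzero outcome satisfies $\sup|T|^2\le CjD\,\E_{\bu}|T(\bu)|^2$. Divide it by its supremum.
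\end{proof}

\subsection{The two priors}

To obtain the priors, we draw a Gaussian vector and take one step of gradient ascent.

\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
Take $T$ from Lemma~\ref{lem:flat}, and define
\[
  y(s)=\frac{2s}{1+|s|^2},\qquad h_\theta(s)=\re\bigl(e^{i\theta}T(y(s))\bigr).
\]
The map $y$ takes values in the unit ball. Its first two derivatives, as real multilinear maps, have norms bounded by universal constants. By~\eqref{eq:cauchy} and the chain rule, there is a universal $K$ such that everywhere
\begin{equation}\label{eq:h}
  |\nabla h_\theta|\le Kj,\qquad\|\nabla^2h_\theta\|_\infty\le Kj^2.
\end{equation}
Set $\eta=40j\eps/\kappa$ and $\nu=1/(100j)$. Choose $c_0$ small enough that $Kj^2\eta\le1/100$. Regarding the real gradient as a vector in $\C^D$, let
\[
  \Psi_\theta(s)=s+\eta\nabla h_\theta(s),\qquad\bz_\theta=\Psi_\theta(\bs),\qquad
  \bx_+=\bz_0+\nu\bG,\qquad\bx_-=\bz_\pi+\nu\bG,
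\]
where $\bs,\bG\sim\gamma_D$ are independent.

With $\omega=e^{i\theta/j}$ we have $h_\theta(s)=h_0(\omega s)$, and hence $\Psi_\theta(s)=\bar\omega\Psi_0(\omega s)$. Therefore
\begin{equation}\label{eq:rotate}
  \bz_\theta\text{ has the same law as }e^{-i\theta/j}\bz_0.
\end{equation}

\medskip\noindent\emph{Proof of (b).}
By~\eqref{eq:rotate}, the mean of a monomial of bidegree $(p,q)$ at $\bz_\theta$ is $e^{-i\theta(p-q)/j}$ times its mean at $\bz_0$. If $p=q$, this is independent of $\theta$. If $0<|p-q|<j$, the mean is zero, because $\bz_{2\pi}=\bz_0$. These cases cover every monomial in $\mathcal P_j$.

By~\eqref{eq:h}, $\Psi_\theta$ is $2$-Lipschitz. Since $\frac d{d\theta}h_\theta=h_{\theta+\pi/2}$, we may apply Proposition~\ref{prop:matching} with $v=Kj\eta$. It bounds the trace distance by
\[
  Cj^2\eps\sqrt D\,\bigl(Cj^4\mu/D\bigr)^{j/2}.
\]
For $\mu$ as in (b), this is at most $Cj^2(Cc)^{j/2}$. When $c$ is small enough, that is at most $.01$ for all $j\ge2$.

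\medskip\noindent\emph{Proof of (a).}
By~\eqref{eq:rotate}, $\bx_-$ has the law of $e^{-i\pi/j}\bx_+$, and this rotation negates $T$. So it suffices to treat $\bx_+$. Write $h=h_0$. The hypotheses imply $D\ge C_0^2j^8$, and we take $C_0$ sufficiently large.

We first show that the gradient of $h$ is large on average. Since $|y(s)|\ge1-(|s|-1)^2$, inequality~\eqref{eq:radius} and Jensen's inequality give $\E|y(\bs)|^{2j}\ge(1-1/D)^{2j}\ge1/2$. By rotation invariance, $\E h(\bs)=0$ and
\[
  \Var h(\bs)=\tfrac12\E|y(\bs)|^{2j}\cdot\E|T(\bu)|^2\ge\frac\kappa{2jD}.
\]
Fact~\ref{fact:poincare} now yields $\E|\nabla h(\bs)|^2\ge\kappa/j$.

By~\eqref{eq:h} and Fact~\ref{fact:poincare}, we also have $\Var h(\bs)\le K^2j^2/D$ and $\Var|\nabla h(\bs)|\le K^2j^4/D$. These are arbitrarily small multiples of $\eps^2$ and $\kappa/j$, respectively, when $C_0$ is large. Chebyshev's inequality and~\eqref{eq:radius} then show that each of the events
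\[
  |h(\bs)|\le\eps,\qquad|\nabla h(\bs)|^2\ge\frac\kappa{2j},\qquad\bigl||\bs|-1\bigr|\le\frac1{100j}
\]
has probability at least $.999$. Condition on a value of $\bs$ satisfying all three. Taylor's theorem and $Kj^2\eta\le1$ give
\[
  h(\bz_0)\ge h(\bs)+\frac\eta2|\nabla h(\bs)|^2\ge9\eps.
\]
Also $|\bz_0-\bs|\le Kj\eta\le1/(100j)$, so $||\bz_0|-1|\le1/(50j)$. Consequently
\[
  \re T(\bz_0)=\left(\frac{1+|\bz_0|^2}2\right)^jh(\bz_0)\ge|\bz_0|^j\cdot9\eps\ge8\eps.
\]

It remains to add the noise. Since $T$ is holomorphic, $\E_{\bG}T(\bx_+)=T(\bz_0)$. From $\E|\bG|^{2j}\le2^j$ and Minkowski's inequality, $\E_{\bG}|\bx_+|^{2j-2}\le(1+\frac1{25j})^{2j}\le2$. By homogeneity,~\eqref{eq:cauchy} gives $|\partial T(x)|\le ej|x|^{j-1}$ for all $x$. Thus Fact~\ref{fact:poincare} gives
\[
  \E_{\bG}|T(\bx_+)-T(\bz_0)|^2\le\frac{\nu^2}D\cdot2e^2j^2\le\frac1D.
\]
So each of the events $|T(\bx_+)-T(\bz_0)|\le\eps$ and $|\bG|\le2$ has conditional probability at least $.999$. When both hold, $||\bx_+|-1|\le1/(25j)$ and $\re T(\bx_+/|\bx_+|)\ge7\eps e^{-1/25}\ge6\eps$. The total failure probability is at most $.005$.
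\end{proof}

\section{Lower bounds for bounded polynomials}\label{sec:lower}

\subsection{Encoding a vector in a state}

We now encode $x\in\C^D$ as a small perturbation of a known state, and decode it by a polynomial map. The decoder must be bounded on \emph{all} states, including those that encode no vector.

\begin{lemma}\label{lem:embed}
Let $d\ge4$, let $1\le r\le d$, and let $\ell\ge1$ be odd. There exist $D\ge d\min\{r,\ell^2\}/16$, a number $0<\delta\le2/\ell$, a matrix $\Gamma\in\C^{d\times r}$ with $|\Gamma|=1$, and an isometric identification of $\C^D$ with a subspace of $\C^{d\times r}$ orthogonal to $\Gamma$, with the following property. Put
\[
  \psi_x=\frac{\Gamma+\delta x}{|\Gamma+\delta x|},\qquad\rho_x=\psi_x\psi_x^\dagger.
\]
There is a $\C^D$-valued polynomial $Y$ of degree at most $\ell$ such that $|Y(\rho)|\le1$ for every state $\rho$. Moreover, whenever $\xi:=||x|-1|\le1/2$,
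\[
  Y(\rho_x)=\lambda\cdot\frac x{|x|}\qquad\text{for some }\lambda\in[1-4\xi^2,\,1].
\]
\end{lemma}

\begin{proof}
In both cases below we write a state in blocks,
\[
  \rho=\begin{pmatrix}E&B^\dagger\\B&H\end{pmatrix},\qquad t=\tr H.
\]
Splitting the rows of $\sqrt\rho$ in the same way gives matrices $X_1,X_2$ with
\begin{equation}\label{eq:blocks}
  E=X_1X_1^\dagger,\qquad B=X_2X_1^\dagger,\qquad|X_1|^2=1-t,\qquad|X_2|^2=t.
\end{equation}
For an encoded vector $x$, let $\phi=\arctan(\delta|x|)$. Note that $|\phi-\arctan\delta|\le\delta\xi$.

\medskip\noindent\emph{Case 1: $r=1$ or $\ell=1$.}
Let $E$ be $1\times1$, and let $\Gamma$ have a $1$ in its top-left entry and zeros elsewhere. Let $x$ occupy the rest of the first column, so $D=d-1$. Take $\delta=\tan(\pi/(4\ell))\le1/\ell$.

There is a polynomial $q$ of degree $\ell-1$ with $\sin(2\ell\alpha)=\sin\alpha\cos\alpha\cdot q(\sin^2\alpha)$ for all $\alpha$. Set $Y(\rho)=q(t)B$. By~\eqref{eq:blocks}, $|Y(\rho)|\le|q(t)|\sqrt{t(1-t)}\le1$.

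For $\rho_x$ we have $t=\sin^2\phi$ and $B=\sin\phi\cos\phi\cdot x/|x|$. Hence $\lambda=\sin(2\ell\phi)$. As $|2\ell\phi-\pi/2|\le2\xi$, we get $\lambda\ge\cos(2\xi)\ge1-4\xi^2$.

\medskip\noindent\emph{Case 2: $r\ge2$ and $\ell\ge3$.}
Take $\delta=\tan(\pi/(2\ell))\le2/\ell$, and let
\[
  m=\min\bigl\{\lfloor\delta^{-2}\rfloor,\ \lfloor d/2\rfloor-1,\ r-1\bigr\}\ge\min\{r,\ell^2\}/8.
\]
Let $E$ be $(m+1)\times(m+1)$. Let $\Gamma$ have $\diag(\delta,\dots,\delta,\sqrt{1-m\delta^2})$ as its top-left $(m+1)\times(m+1)$ block, and zeros elsewhere. Let $x$ occupy the last $d-m-1$ rows of the first $m$ columns. Then $D=m(d-m-1)\ge md/2$, as required.

Since $\ell$ is odd, there is a polynomial $q$ of degree $(\ell-1)/2$ with $\sin(\ell\alpha)=\sin\alpha\cdot q(\sin^2\alpha)$. In particular $uq(u)^2\le1$ for $u\in[0,1]$. Let $Y(\rho)$ consist of the first $m$ columns of
\[
  q(t)\,B\,q(E).
\]
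This has degree at most $\ell$. By~\eqref{eq:blocks},
\[
  |Y(\rho)|^2\le q(t)^2|X_2|^2\cdot\|X_1^\dagger q(E)\|_\infty^2=tq(t)^2\cdot\|Eq(E)^2\|_\infty\le1.
\]

For $\rho_x$, define $\phi'=\arcsin(\delta\cos\phi)$. Then $t=\sin^2\phi$, the matrix $E$ is diagonal with first $m$ entries $\sin^2\phi'$, and the first $m$ columns of $B$ form $\sin\phi\sin\phi'\cdot x/|x|$. Therefore $\lambda=\sin(\ell\phi)\sin(\ell\phi')$.

At $|x|=1$ both angles equal $\pi/(2\ell)$. Since $\delta\le1$, we have $|d\phi'/d\phi|=\delta\sin\phi/\sqrt{1-\delta^2\cos^2\phi}\le1$. So $\ell\phi$ and $\ell\phi'$ are both within $\ell\delta\xi\le2\xi$ of $\pi/2$. This gives $\lambda\ge\cos^2(2\xi)\ge1-4\xi^2$.
\end{proof}

In Case 2, the factor $q(t)$ amplifies a perturbation of size about $1/\ell$, while $q(E)$ compensates for a rank of up to about $\ell^2$. Their degrees add, but their effects on the number of copies multiply. This is the source of the fourth power of $k$ in Corollary~\ref{cor:large}.

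\subsection{Consequences for estimation}

Call the task of distinguishing $f(\rho)>\eps$ from $f(\rho)<-\eps$ the \emph{$\eps$-gap problem} for $f$. Any estimate of $f(\rho)$ to $\pm\eps$ solves it. We give one lower bound for each summand of $n^*$.

\begin{proposition}\label{prop:first}
For $k\ge1$ and $0<\eps\le1/2$, some bounded polynomial of degree at most $k$ has an $\eps$-gap problem requiring $ck^2/\eps^2$ copies, even on pure states.
\end{proposition}

\begin{proof}
Let $f(\rho)=\im\bigl[(\rho_{11}-\rho_{22}+2i\re\rho_{12})^k\bigr]$. This is bounded because $|\rho_{12}|^2\le\rho_{11}\rho_{22}$. On the pure state $\cos\phi\ket1+\sin\phi\ket2$ it equals $\sin(2k\phi)$. The choices $\phi=\pm\pi\eps/(2k)$ give the values $\pm\sin(\pi\eps)$, of modulus at least $2\eps$. The $n$-fold tensor powers of these two states have trace distance $\sqrt{1-\cos^{2n}(\pi\eps/k)}\le\sqrt n\,\pi\eps/k$. A successful algorithm needs this to be at least $1/3$.
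\end{proof}

\begin{proposition}\label{prop:second}
Let $d,r,\ell,D$ be as in Lemma~\ref{lem:embed}. Suppose $j\ge2$ and $C_0j/\sqrt D\le\eps\le c_0/j^3$. Then some bounded polynomial of degree at most $j\ell$ has an $\eps$-gap problem that, on states of rank at most $r$, requires
\[
  n\ge\frac{c\,\ell^2}{j^4\eps^2}\,(D\eps^2)^{1-1/j}.
\]
\end{proposition}

\begin{proof}
Take $T$ and $\bx_\pm$ from Theorem~\ref{thm:coherent}, and let $f(\rho)=\re T(Y(\rho))$. This polynomial is bounded and has degree at most $j\ell$. On the event in part (a) of that theorem,
\[
  \pm f(\rho_{\bx_\pm})\ge\left(1-\frac4{625j^2}\right)^j\cdot6\eps>\eps.
\]

Suppose an algorithm solves the gap problem with $n$ copies, and let $\mu=200n\delta^2$. By Lemma~\ref{lem:simulate}, from $\Coh(\sqrt\mu\,x)$ we obtain $n$ copies of the unit vector $\psi_x\in\C^d\otimes\C^r$ with probability at least $.99$. Tracing out the second factors leaves $\rho_x^{\otimes n}$, and $\rho_x$ has rank at most $r$.

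Running the algorithm identifies the sign of $\bx_\pm$ with probability at least $\frac23(.99)^2>.65$. The two mixtures in Theorem~\ref{thm:coherent}(b) thus have trace distance more than $.3$. It follows that $200n\delta^2>cj^{-4}D^{1-1/j}\eps^{-2/j}$. Now use $\delta\le2/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Assume $\eps\le c_0/L^3$, and note that
\[
  n^*=\frac{k^2}{\eps^2}\Bigl(1+(M\eps^2)^{1-1/k}\Bigr).
\]
If $k=1$ or $M\eps^2\le144C_0^2L^4$, the result follows from Proposition~\ref{prop:first}.

Otherwise $k\ge2$ and $d^2\ge M>144$, so $d\ge4$ and $L\ge2$. Let $j=L$, and let $\ell$ be the largest odd integer not exceeding $k/L$. Then $j\ell\le k$ and $\ell\ge k/(3L)$. The dimension in Lemma~\ref{lem:embed} therefore satisfies $D\ge M/(144L^2)$, which gives $D\eps^2\ge C_0^2j^2$. Proposition~\ref{prop:second} applies and yields the lower bound
\[
  \frac{c\,k^2}{L^8\eps^2}\,(M\eps^2)^{1-1/L}.
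\]
Since $M\eps^2\ge1$, this proves the claim when $L=k$. If $L<k$, then $L\ge\log_2d$ and so $(M\eps^2)^{1/L}\le d^{2/L}\le4$. Hence $(M\eps^2)^{1-1/L}\ge\frac14(M\eps^2)^{1-1/k}$, and the claim follows again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For the upper bound, use Theorem~\ref{thm:main}(i) with $r=d$, so that $M\le k^2d$. For the lower bound, use part (ii) with $r=1$, so that $M=d$, together with $L\le k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Here $L=\lceil\log_2d\rceil\le k$. If $M\eps^2\ge1$ then $1\le(M\eps^2)^{1/k}\le4$, and otherwise the first summand of $n^*$ dominates. In both cases $n^*=\Theta(k^2/\eps^2+k^2M)$. Theorem~\ref{thm:main}(i) thus gives the upper bound, and Proposition~\ref{prop:first} gives the lower bound $ck^2/\eps^2$. It remains to show that $ck^2M/L^{O(1)}$ copies are needed at accuracy $1/2$.

Let $\eps_0=c_0/L^3$. Jackson's theorem says that a function on $[-1,1]$ with Lipschitz constant $\Delta$ is uniformly within $O(\Delta/m)$ of a polynomial of degree at most $m$. Apply it, with error $1/5$, to $u\mapsto\frac34\max\{-1,\min\{1,u/\eps_0\}\}$. We obtain a polynomial $p$ of degree $m=O(L^3)$ with $|p|\le1$ on $[-1,1]$, $p>1/2$ on $[\eps_0,1]$, and $p<-1/2$ on $[-1,-\eps_0]$.

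Put $k'=\lfloor k/m\rfloor$. The assumption $k\ge CL^4$ ensures $k'\ge L$. Let $f$ be the polynomial supplied by Theorem~\ref{thm:main}(ii) for degree $k'$ and gap $\eps_0$. Then $p\circ f$ is bounded and has degree at most $k$. Estimating it to $\pm1/2$ solves the $\eps_0$-gap problem for $f$. This requires at least
\[
  c\,(k')^2d\min\{r,(k')^2\}/L^8\ \ge\ c\,k^2M/L^{O(1)}
\]
copies, as claimed.
\end{proof}

\end{document}
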